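# The Minimum Star Number and Weak Learning: Lower Bounds on the Reach of Intersection-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum star number $\mathfrak s_{\min}$ of a binary concept class is the least VC dimension of an intersection-closed class containing it, up to relabeling. Hanneke (2024) used it to bound the size of sample compression schemes, and asked whether it is bounded for classes of VC dimension 2. We show that its largest value for such classes on $n$ points is $\Theta(\sqrt n)$.

Our main results concern a much weaker requirement than containment. We ask only that a hypothesis class predict each concept, under each distribution, with advantage $\gamma$ over random guessing. For fixed $\gamma\in(0,1/6]$ and $d\ge321$, the minimum star number needed for this is $\Theta(\log n)$ in the worst case over classes of VC dimension at most $d$ on $n$ points. We also construct classes on $n$ points, with VC and Littlestone dimensions bounded by absolute constants, for which hypothesis classes of minimum star number $s$ guarantee advantage at most $2^{-\Omega(\sqrt{\log n}/(s+2))}$.

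**Keywords:** Star number, VC dimension, Threshold dimension, Intersection-closed classes, Weak learning, Sample compression schemes

## 1. Introduction

Intersection-closed classes of finite VC dimension are learned and compressed by one simple rule, the Closure algorithm (Helmbold, Sloan, and Warmuth, 1990). It is therefore useful to know which classes can be reduced to them. For reductions by containment, Hanneke (2024) identified the relevant quantity as the *minimum star number*, and his Generalized Closure Algorithm gives a compression scheme of that size. The same quantity has since been used to bound list replicability (Blondal, Hatami, Hatami, Lalov, and Tretiak, 2026).

The cardinality bounds of Hanneke (2024) were recently sharpened by Hanneke and Shaeiri (2026). This article asks how far the embedding results can be extended. Containment is known to fail at VC dimension 3. However, boosting needs only hypotheses that are slightly better than random guessing, and boosting underlies the general compression scheme of Moran and Yehudayoff (2016). One might thus hope that every VC class has a weak learner whose hypotheses have bounded minimum star number, or at least one with advantage $1/\mathrm{polylog}(n)$ on $n$ points. Both hopes fail. Informally, we prove the following for binary classes on $n$ points.

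1. At VC dimension 2, the largest minimum star number is $\Theta(\sqrt n)$. This answers a question of Hanneke (2024, Section C.1).

2. For a fixed advantage $\gamma\le1/6$ and a fixed bound $d\ge321$ on the VC dimension, weak hypotheses of minimum star number $O(\log n)$ always suffice, and $\Omega(\log n)$ is sometimes necessary.

3. There is a class of threshold dimension at most 321 for which hypotheses of minimum star number $s$ guarantee advantage at most $2^{-\Omega(\sqrt{\log n}/(s+2))}$. For fixed $s$, expressing its concepts as majority votes requires $2^{\Omega(\sqrt{\log n})}$ voters.

### 1.1. Notation

A *concept class* is a non-empty set of functions $\mathcal X\to\{0,1\}$. The domain $\mathcal X$ is finite unless stated otherwise. The *threshold dimension* $\mathbb T(\mathbb C)$ is the largest $q$ for which there are $x_1,\dots,x_q\in\mathcal X$ and $h_0,\dots,h_q\in\mathbb C$ with $h_i(x_j)=\mathbb 1[j\le i]$. It is at least $\mathrm{VC}(\mathbb C)$, and the Littlestone dimension is bounded by a function of it (Shelah, 1978; Hodges, 1997). Logarithms are in base 2, $[k]=\{1,\dots,k\}$, and a *rectangle* is a product of two sets.

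**Outline of the paper:** Sections 2, 3, and 4 state the three results and discuss earlier work. The proofs are in Appendices A–F.

## 2. The Minimum Star Number at VC Dimension Two

**Definition 1 (Hanneke and Yang, 2015; Hanneke, 2024)** *Let $g:\mathcal X\to\{0,1\}$. A set $\{x_1,\dots,x_q\}$ is a* star set *for $\mathbb C$ centered at $g$ if there are $h_0,\dots,h_q\in\mathbb C$ such that $h_i(x_j)=g(x_j)$ exactly when $i\ne j$. Let $\mathfrak s_g(\mathbb C)$ be the supremum of the sizes of such sets. The* minimum star number *is $\mathfrak s_{\min}(\mathbb C)=\min_g\mathfrak s_g(\mathbb C)$.*

If the labels are renamed pointwise so that $g$ becomes the constant 1, then $\mathfrak s_g(\mathbb C)$ is the VC dimension of the closure of $\mathbb C$ under intersections (Hanneke, 2024, Theorem 19 and Remark 24). That work shows that $\mathfrak s_{\min}=1$ at VC dimension 1, and that $\mathfrak s_{\min}$ can be infinite at VC dimension 3. At VC dimension 2 it gives an example with $\mathfrak s_{\min}\ge3$ and leaves boundedness open.

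**Theorem 2** *Every class with $\mathrm{VC}(\mathbb C)\le2$ on $n$ points has $\mathfrak s_{\min}(\mathbb C)\le2\sqrt n$. For every $n$, some such class has $\mathfrak s_{\min}(\mathbb C)\ge\lfloor\sqrt n\rfloor/2$. Moreover, the upper half-planes on $\mathbb R^2$ have VC dimension 2 and $\mathfrak s_{\min}=\infty$.*

The short proof is in Appendix A.

## 3. A Fixed Advantage Requires a Logarithmic Star Number

We now relax containment to the usual weak learning assumption for a base class (see Alon, Gonen, Hazan, and Moran, 2021).

**Definition 3** *For $\gamma\in(0,1/2]$, a class $\mathbb H$* has advantage $\gamma$ *for $\mathbb C$ if, for every $h\in\mathbb C$ and every distribution $P$ on $\mathcal X$, some $f\in\mathbb H$ satisfies $P(f\ne h)\le\frac12-\gamma$. Let $\mathfrak s^\gamma_{\min}(\mathbb C)$ be the least value of $\mathfrak s_{\min}(\mathbb H)$ over all such $\mathbb H$.*

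Thus $\mathfrak s^{1/2}_{\min}=\mathfrak s_{\min}$. Lower bounds for containment need not survive this relaxation. The example of VC dimension 3 in Hanneke (2024) consists of the singletons and their complements, and its minimum star number is linear in $n$. Yet the intervals of any linear order have advantage $1/6$ for it, so $\mathfrak s^{1/6}_{\min}\le2$. More generally, a random thinning argument gives the following (Appendix B).

**Proposition 4** *For any class $\mathbb C$ on $n$ points, any integer $K\ge2$, and $\gamma=1/(4K-2)$,*
$$\mathfrak s^\gamma_{\min}(\mathbb C)\le2+\log_K(n|\mathbb C|).$$

By Sauer's lemma, a class of VC dimension $d\ge1$ on $n\ge2$ points therefore has $\mathfrak s^\gamma_{\min}=O(1+d\log n/\log(1/\gamma))$ for $\gamma\le1/6$. The dependence on $n$ cannot be improved for fixed $\gamma$.

**Theorem 5** *There is an absolute constant $c>0$ such that, for every $n$ and $\gamma\in(0,1/2]$, some class $\mathbb C$ on $n$ points has $\mathbb T(\mathbb C)\le321$ and*
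$$\mathfrak s^\gamma_{\min}(\mathbb C)+2\ge\frac{c\,\gamma\log n}{\log(1/\gamma)}.$$

Hence, for fixed $\gamma\le1/6$ and $d\ge321$, the largest value of $\mathfrak s^\gamma_{\min}$ at VC dimension at most $d$ is $\Theta(\log n)$. The proof is in Appendix E.

## 4. A Bounded Star Number Can Force an Advantage Below Every Inverse Polylogarithm

Theorem 5 says nothing once $\gamma$ falls below $1/\log n$. Our main result covers much smaller advantages.

**Theorem 6** *There is an absolute constant $c>0$ such that, for every $n$, some class $\mathbb C$ on $n$ points has $\mathbb T(\mathbb C)\le321$ and satisfies, for all $\gamma\in(0,1/2]$,*
$$\mathfrak s^\gamma_{\min}(\mathbb C)+2\ge\frac{c\sqrt{\log n}}{\log(1/\gamma)}.$$

If a strict majority of $T$ hypotheses is correct at every point, then under any distribution one of them has error at most $\frac12-\frac1{2T}$. This gives the following consequence.

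**Corollary 7** *Let $\mathbb C$ be as in Theorem 6, and let $\mathfrak s_{\min}(\mathbb H)\le s$. If every concept of $\mathbb C$ is a strict majority vote of at most $T$ members of $\mathbb H$, counted with multiplicity, then $2T\ge2^{c\sqrt{\log n}/(s+2)}$.*

The proof of Theorem 6 is in Appendix F. View a class as a matrix whose rows are concepts and whose columns are points. The Closure algorithm shows that a set of entries with small star number is nearly as dense on a pseudorandom part of a rectangle as on the whole rectangle. We build a matrix with two kinds of rectangles, one mostly 0 and the other mostly 1, in which the exceptional entries are pseudorandom. Suitably weighted toward its exceptions, a random entry of either kind has exactly the distribution of a random entry of the other kind. The density inequality then holds in both directions, so no set of small star number distinguishes the labels. The main difficulty is to overlap the rectangles this heavily while keeping the dimension bounded, which is done in Appendix D.

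**Relation to earlier work.** The closest precedent is the stable non-equational theory of Hrushovski and Srour (1989), developed by Martin-Pizarro and Ziegler (2019). The idea of two colors, each occurring as an exception within the other, comes from there. Relations of finite 1-centered star number are the *semi-equations* of Chernikov and Mennen (2022). The non-representability results in these works are qualitative and concern relations definable in a given structure. Our bounds are quantitative and apply to arbitrary hypothesis classes. In learning theory, Chase, Chornomaz, Hanneke, Moran, and Yehudayoff (2024) prove lower bounds for exact embeddings into extremal classes.

We also borrow two ideas from cryptography. An entry hides which rectangle it came from in the manner of a private simultaneous messages protocol (Feige, Kilian, and Naor, 1994). Our use of quadratic conditions on the slopes of lines resembles line-point zero knowledge (Dittmer, Ishai, and Ostrovsky, 2021).

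We leave open whether $\sqrt{\log n}$ in Theorem 6 can be replaced by $\log n$, which would match Proposition 4. We have not optimized the constant 321, and we do not prove Theorems 5 and 6 at VC dimension 2.

## Appendix A. Proof of Theorem 2 (VC Dimension Two)

**The Upper Bound:** We show by induction on $k$ that $\mathfrak s_{\min}(\mathbb C)\ge k$ implies $|\mathcal X|\ge k^2/4$. This is clear for $k\le2$. For $k\ge3$, take a star set $S$ of size $k$, centered at some $g$. Choose an optimal center for the restriction of $\mathbb C$ to $\mathcal X\setminus S$, and extend it by $1-g$ on $S$.

Three points forming a star set for both $g$ and $1-g$ are shattered, as in Example 3 of Hanneke (2024). So a star set for the extended center has at most two points in $S$. The restriction therefore has minimum star number at least $k-2$, and $|\mathcal X|\ge k+(k-2)^2/4\ge k^2/4$.

**The Lower Bound:** Consider the concepts $(x,y)\mapsto\mathbb 1[y>\alpha x+\beta]$. They shatter two points with distinct first coordinates. Given three points, choose $\lambda\ne0$ with $\sum\lambda_i=\sum\lambda_ix_i=0$ and $\sum\lambda_iy_i\le0$. Then $\sum\lambda_i(y_i-\alpha x_i-\beta)\le0$ for all $\alpha,\beta$, which rules out the labeling $\mathbb 1[\lambda_i>0]$. So the VC dimension is 2.

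Let $k=\lfloor\sqrt n\rfloor$, and take a domain containing the distinct points $p_{ij}=(i+j,\,i^2-j^2)$ for $i,j\in[k]$. For fixed $j$, these lie on a convex parabola. Raising the tangent at one of them by $1/2$ excludes only that point, so they form a star set centered at the constant 1. For fixed $i$, they lie on a concave parabola and likewise form a star set centered at the constant 0.

Any $g$ gives one label to at least $k^2/2$ of the points. It therefore agrees with the center of one of these star sets on at least $k/2$ points, and $\mathfrak s_g\ge k/2$. Letting $k\to\infty$ proves the last claim. ■

## Appendix B. Proof of Proposition 4 (Random Thinning)

For each $h\in\mathbb C$, split $h^{-1}(1)$ into $K$ parts, making all assignments independently and uniformly. Let $\mathbb H$ consist of the indicators of all the parts and the constant 1. If $P(h=1)=p$, some member of $\mathbb H$ has error at most
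$$\min\{(1-1/K)p,\ 1-p\}\le\frac12-\frac1{4K-2}.$$

Let $q\ge3$ be the least integer exceeding $2+\log_K(n|\mathbb C|)$. In a star set of size $q$ centered at the constant 1, the witnesses $h_1,\dots,h_q$ are distinct, pairwise intersecting parts. They therefore come from distinct concepts. The expected number of such configurations is at most $(Kn|\mathbb C|)^qK^{-q(q-1)}<1$. So some outcome has $\mathfrak s_{\min}(\mathbb H)\le q-1$. ■

## Appendix C. Star Numbers and Pseudorandom Weights

For $E\subseteq\mathcal R\times\mathcal X$, a *co-matching* of size $q$ consists of rows $r_1,\dots,r_q$ and columns $x_1,\dots,x_q$ with $(r_i,x_j)\in E$ exactly when $i\ne j$. Let $\mathrm{cm}(E)$ be the largest size of a co-matching. Given a class $\mathbb C=\{h_r:r\in\mathcal R\}$ and a distribution $\mu$ on $\mathcal R\times\mathcal X$, define
$$\mathrm{corr}_s(\mu)=\max_{\mathrm{cm}(E)\le s}\left|\mathbb E_{(r,x)\sim\mu}\left[(-1)^{h_r(x)}\mathbb 1_E(r,x)\right]\right|.$$

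**Lemma 8** *If $\mathfrak s^\gamma_{\min}(\mathbb C)=s$, then $\gamma\le3\,\mathrm{corr}_{s+1}(\mu)$ for every $\mu$.*

**Proof** Let $\mathbb H$ have advantage $\gamma$, with $\mathfrak s_g(\mathbb H)=s$. Applying Definition 3 to the conditional distribution in each row gives $f_r\in\mathbb H$ with $\mathbb E_\mu[(-1)^{h_r(x)+f_r(x)}]\ge2\gamma$.

Let $E=\{(r,x):f_r(x)=g(x)\}$. Deleting one column from a co-matching of $E$ leaves a star set centered at $g$, so $\mathrm{cm}(E)\le s+1$. Put $G_y=\mathcal R\times g^{-1}(y)$. A co-matching of size at least 2 in a subset of $G_y$ has all its columns in $g^{-1}(y)$. Hence $\mathrm{cm}(G_y)\le1$ and $\mathrm{cm}(E\cap G_y)\le s+1$. The identity
$$(-1)^{f_r(x)}=\sum_{y\in\{0,1\}}(-1)^y\left(2\cdot\mathbb 1_{E\cap G_y}-\mathbb 1_{G_y}\right)(r,x)$$
now gives $2\gamma\le6\,\mathrm{corr}_{s+1}(\mu)$. ■

For finite sets $A,B$, call $\varphi:A\times B\to[0,\infty)$ *$\varepsilon$-uniform* if $|\mathbb E[(\varphi-1)\mathbb 1_{A'\times B'}]|\le\varepsilon$ for every rectangle $A'\times B'$. Expectations over $A\times B$ are under the uniform distribution. The next lemma uses the classical analysis of the Closure algorithm (Helmbold, Sloan, and Warmuth, 1990; Haussler, Littlestone, and Warmuth, 1994).

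**Lemma 9** *Let $s,K\ge1$ be integers, let $\varphi$ be $\varepsilon$-uniform, and let $E\subseteq A\times B$ have $\mathrm{cm}(E)\le s$. Then*
$$\mathbb E[\varphi\mathbb 1_E]\ge\mathbb E[\mathbb 1_E]-\frac1K-(eK)^s\varepsilon.$$

**Proof** Write $E_a=\{b:(a,b)\in E\}$. For $S\subseteq B$, let $\mathrm{cl}(S)$ be the intersection of all $E_a$ containing $S$, or $B$ if there are none. Call $S$ *free* if $b\notin\mathrm{cl}(S\setminus\{b\})$ for every $b\in S$. A free set is the column set of a co-matching, so it has size at most $s$. A minimal subset of $S$ with the same closure as $S$ is free.

Draw $b_1,\dots,b_T$ independently and uniformly from $B$, where $T=sK$. Define
$$E'=\{(a,b):b\in\mathrm{cl}(E_a\cap\{b_1,\dots,b_T\})\}\subseteq E.$$
Each row of $E'$ is the closure of at most $s$ sample points. Grouping equal rows, $E'$ is a disjoint union of at most $\sum_{i\le s}\binom Ti\le(eK)^s$ rectangles.

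Now fix $a$ and draw one more point $b_{T+1}$. Consider the indices $i\le T+1$ with $b_i\in E_a\setminus\mathrm{cl}(E_a\cap\{b_j:j\ne i\})$. The corresponding points are distinct and form a free set, so there are at most $s$ such indices. By symmetry, the expected density of $E\setminus E'$ is at most $s/(T+1)<1/K$. Fixing a sample for which this density is at most $1/K$,
$$\mathbb E[\varphi\mathbb 1_E]\ge\mathbb E[\varphi\mathbb 1_{E'}]\ge\mathbb E[\mathbb 1_{E'}]-(eK)^s\varepsilon\ge\mathbb E[\mathbb 1_E]-\frac1K-(eK)^s\varepsilon.\qquad■$$

We next construct the weights. Fix $t=160$. Index the coordinates of $\mathbb F_2^{2m}$ by $[m]\times[2]$, and let $N(\beta)$ be the number of $j\in[m]$ with $\beta_{j1}=\beta_{j2}=1$.

**Lemma 10** *For every $m\ge3$, there are a field $F$ of characteristic 2 and size $2^{O(m)}$, non-empty sets $A,B\subseteq F$, and a surjective $\mathbb F_2$-linear map $\ell:F\to\mathbb F_2^{2m}$ with the following properties.*

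*(a) For every $W:\mathbb F_2^{2m}\to[0,\infty)$ of mean 1, the function $(a,b)\mapsto W(\ell(ab))$ is $2^{-m}$-uniform on $A\times B$.*

*(b) For every $o\in\mathbb F_2^{2m}$, the set $\{(a,b)\in A\times B:N(\ell(ab)+o)\ge m/2\}$ contains no $t\times t$ rectangle. In particular, neither does any level set of $\ell(ab)$.*

**Proof** Let $L=2^{15m}$ and $|F|=4L^{2t^2}$. Draw $a_1,\dots,a_L,b_1,\dots,b_L$ independently and uniformly from $F$. There are at most $L^{2t^2}$ non-empty sets $I\subseteq[L]^2$ of size at most $t^2$. For each, the non-zero quadratic polynomial $\sum_{(i,j)\in I}a_ib_j$ vanishes with probability at most $2/|F|$. So we can fix sets $A,B$ of size $L$ such that any $t^2$ of the $L^2$ products $ab$ are linearly independent over $\mathbb F_2$.

Take $\ell$ to be a uniformly random linear map. The values $\ell(ab)$ are then uniform and $t^2$-wise independent.

For $\xi\ne0$, let $M_\xi$ be the matrix with entries $(-1)^{\langle\xi,\ell(ab)\rangle}$. By 4-wise independence, $\mathbb E\,\mathrm{tr}((M_\xi M_\xi^\top)^2)\le2L^3$. Summing over $\xi$ and applying Markov's inequality, with probability at least $3/4$ all the operator norms satisfy
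$$\|M_\xi\|/L\le(8\cdot4^m/L)^{1/4}\le2^{-3m}.$$
The Fourier coefficients of $W$ have absolute value at most 1, and the constant coefficient is 1. The deviation on any rectangle is therefore at most $4^m2^{-3m}=2^{-m}$, which gives (a). Applying (a) to multiples of point indicators shows that $\ell$ is surjective.

For uniform $\beta$,
$$\Pr(N(\beta)\ge m/2)\le\mathbb E\left[3^{N(\beta)-m/2}\right]=(\sqrt3/2)^m\le2^{-m/5}.\tag{1}$$
So (b) fails with probability at most $4^mL^{2t}2^{-mt^2/5}=2^{-318m}<1/4$. ■

For the rest of the article, $F,A,B,\ell$ are as in Lemma 10.

## Appendix D. Overlapping Rectangles with Bounded Threshold Dimension

Let $\kappa\ge2k\ge2$, and write elements of $F^\kappa$ as $p=(u,v,w)$ with $u,v\in F^k$. A *type set* is a non-empty set $\mathcal P\subseteq F^\kappa$ that is defined by polynomial equations of degree at most 2, and in which every element has $u\in\{0,1\}^k$.

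**Lemma 11** *For every type set $\mathcal P$, there is a bipartite graph with at most $|F|^{11\kappa}$ vertices on each side, called rows and columns, with the following structure. Each row has a* mark *in $A$, each column has a mark in $B$, and each edge has a* value *in $F^k$. For each $p=(u,v,w)\in\mathcal P$ there is a non-empty family of* blocks of type $p$. *Such a block is a complete bipartite subgraph with one row for each mark $a\in A$ and one column for each mark $b\in B$, whose $(a,b)$ edge has value $ab\,u+v$. Moreover:*

*(i) For fixed $p,a,b$, the $(a,b)$ edge of a uniformly random block of type $p$ is uniform among all edges with marks $(a,b)$ and value $ab\,u+v$.*

*(ii) Suppose rows $r\ne r'$ and columns $x\ne x'$ form a 4-cycle. Then the common neighbors of $x,x'$ and the common neighbors of $r,r'$ form a complete bipartite graph. Either this graph lies in a block, or its rows all have the same mark and its edge values depend only on the column.*

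**Proof** Include the polynomials $u_j^2+u_j$ among those defining $\mathcal P$. Let $V=F\times F^\kappa\times F^k$, and write its vectors as $R=(R_0,R_u,R_v,R_w,R_*)$. Note that $\dim V\le2\kappa$, and that signs play no role in characteristic 2.

**The checks.** For $R,S\in V$, let $g(R,S)$ be the vector with the following components.

1. For every pair of coordinates $i,i'$, the form $\omega_{i,i'}=R_iS_{i'}+R_{i'}S_i$.
2. For every defining polynomial $f(p)=\sum f_{ii'}p_ip_{i'}+\sum f_ip_i+f_0$, the form $\sum f_{ii'}R_iS_{i'}+\sum f_iR_iS_0+f_0R_0S_0$.
3. For every $j\in[k]$, the function $R_0\,\omega_{0,u_j}+R_{*j}S_0$.
4. For every $j\in[k]$, the function $S_0\,\omega_{0,*j}+R_{v_j}S_0$.

Restrict to two parallel lines $R=P+\alpha U$ and $S=Q+\beta U$, where $\alpha,\beta\in F$. Each $\omega_{i,i'}$ is affine in $(\alpha,\beta)$, since its $\alpha\beta$ terms cancel. Every component of $g$ therefore has degree at most 2 in $(\alpha,\beta)$, and
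$$g(P+\alpha U,Q+\beta U)=g_1(\alpha)+g_2(\beta)+\alpha\beta\,\Gamma.\tag{2}$$
Here $g_1,g_2,\Gamma$ depend on $(P,Q,U)$, and we normalize $g_2(0)=0$.

Suppose $U_0=1$ and $P_0=Q_0=0$, and put $p=(U_u,U_v,U_w)$. Then $\omega_{0,i}=\alpha Q_i+\beta P_i$. The four kinds of components of $\Gamma$ are thus
$$0,\qquad f(p),\qquad P_{u_j}+U_{*j},\qquad Q_{*j}+U_{v_j}.$$
So $\Gamma=0$ exactly when
$$p\in\mathcal P,\qquad P_u=U_*,\qquad Q_*=U_v.\tag{3}$$
Call such a triple $(P,Q,U)$ *admissible of type $p$*. If instead $U_0=0$, the component of $\Gamma$ for $u_j^2+u_j$ is $U_{u_j}^2$, so $\Gamma=0$ implies $U_u=0$.

**The graph.** Consider the at most $|V|^4$ vectors
$$\Delta(R,R',S,S')=g(R,S)+g(R',S)+g(R,S')+g(R',S').$$
Let $D=4\dim V+1$. A random $F$-linear map into $F^D$ kills a given non-zero vector with probability $|F|^{-D}$. So some such map $\pi$ kills no non-zero $\Delta$.

The rows are the pairs $(R,\sigma)\in V\times F^D$ with mark $R_0\in A$. The columns are the pairs $(S,\tau)\in V\times F^D$ with mark $S_0\in B$. A row and a column are adjacent when
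$$\sigma+\tau=\pi g(R,S),\tag{4}$$
and the edge then has value $S_0R_u+S_*$. Each side has at most $|F|^{5\dim V+1}\le|F|^{11\kappa}$ vertices.

For each admissible $(P,Q,U)$ of type $p=(u,v,w)$ and each $\theta\in F^D$, define a block with rows and columns
$$(P+aU,\ \pi g_1(a)+\theta)\quad(a\in A),\qquad(Q+bU,\ \pi g_2(b)+\theta)\quad(b\in B).$$
It is complete by (2). By (3), its $(a,b)$ edge has value $b(P_u+au)+Q_*+bU_*=ab\,u+v$.

**Property (i).** Take an edge $(R,\sigma),(S,\tau)$ with marks $(a,b)$ and value $ab\,u+v$. We show that exactly one block of type $p$ contains it. Such a block must have $U_*=P_u=R_u+au$. This determines $U=(1,p,U_*)$, then $P=R+aU$ and $Q=S+bU$, and finally $\theta$ from $\sigma$. The triple so defined is admissible, because
$$Q_*=S_*+bR_u+ab\,u=v.$$
By (4), the column of this block with mark $b$ is $(S,\tau)$, as required.

**Property (ii).** By (4), distinct rows with a common neighbor have distinct vectors in $V$, and likewise for columns. Let $R,R',S,S'$ be the vectors of the 4-cycle. Summing (4) around the cycle gives $\pi\Delta=0$, and hence $\Delta=0$. The components of the first kind say that all $2\times2$ minors of the pair $R+R'$, $S+S'$ vanish. So $R,R'$ and $S,S'$ lie on parallel lines $P+FU$ and $Q+FU$. If $U_0\ne0$, parametrize these lines with $U_0=1$ and $P_0=Q_0=0$. By (2), $\Delta$ is a non-zero scalar times $\Gamma$, so $\Gamma=0$.

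Any other common neighbor of $x,x'$ forms a 4-cycle with $r,x,x'$, so its vector also lies on $P+FU$. Likewise, the vectors of all common neighbors of $r,r'$ lie on $Q+FU$. On these lines, (4) reads
$$\sigma+\pi g_1(\alpha)=\tau+\pi g_2(\beta).$$
All the vertices in question therefore share a single value $\theta$ of this expression, and they form a complete bipartite graph. If $U_0=1$, this graph lies in a block by (3). If $U_0=0$, then $U_u=0$, so $R_0$ and $R_u$ are constant over its rows. This is the second alternative. ■

Suppose each edge is given a *label* in $\{0,1\}$ that depends only on its marks and its value. The *associated class* has the columns as its points. It has a concept $h_r$ for each row $r$, where $h_r(x)=1$ exactly when $(r,x)$ is an edge with label 1.

**Lemma 12** *If no block contains both a $t\times t$ rectangle of label 0 and a $t\times t$ rectangle of label 1, then the associated class has threshold dimension at most $2t+1=321$.*

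**Proof** Suppose $h_{r_i}(x_j)=\mathbb 1[j\le i]$ for all $i,j\in[q]$, where $q=2t+2$. Apply Lemma 11(ii) to $r_{q-1},r_q,x_1,x_2$. The resulting complete bipartite graph contains $r_2,\dots,r_q$ and $x_1,\dots,x_{q-1}$, and its labels on these vertices are $\mathbb 1[j\le i]$. These labels do not depend only on the column, so the graph lies in a block. But $\{r_{t+1},\dots,r_{2t}\}\times\{x_1,\dots,x_t\}$ has label 1 and $\{r_2,\dots,r_{t+1}\}\times\{x_{t+2},\dots,x_{2t+1}\}$ has label 0, a contradiction. ■

In the two proofs below, we reach exactly $n$ points by adding points on which all concepts vanish. This preserves $\mathbb T$ and does not decrease $\mathfrak s^\gamma_{\min}$. When $n$ is too small to allow $m\ge3$, both theorems hold for a one-concept class, provided $c$ is a small enough absolute constant.

## Appendix E. Proof of Theorem 5 (A Fixed Advantage)

Let $K$ be the least even integer with $K\ge9/\gamma$, so that $K\le10/\gamma$. Put $k=K-1$ and $\kappa=2k$. Let $\mathcal P$ consist of all $(u,v)$ in which $u$ is a standard basis vector $\mathbf e_j$. This is a type set, defined by $u_j^2=u_j$, by $u_iu_j=0$ for $i\ne j$, and by $\sum u_j=1$.

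Label an edge of value $z$ by the parity of $|\{j:\ell(z_j)=0\}|$. On a block of type $(\mathbf e_j,v)$, the label is constant outside the level set $\ell(ab)=\ell(v_j)$. By Lemmas 10(b) and 12, the associated class $\mathbb C$ has $\mathbb T(\mathbb C)\le321$. It has $2^{O(m/\gamma)}$ points.

For $0\le i\le k$, define a distribution $\mu_i$ on edges as follows. Independently and uniformly, choose $(a,b)$ from $A\times B$, choose $z_1,\dots,z_i$ from $\ker\ell$, and choose $z_{i+1},\dots,z_k$ from $F$. Then take a uniform edge with these marks and this value. Its label is $i\bmod2$, except with probability at most $k4^{-m}$.

Let $i<k$. By Lemma 11(i), $\mu_i$ is also the distribution of a uniform edge in a uniform block of type $(\mathbf e_{i+1},v)$, where $v$ is distributed as $z$ above. On such a block, the density of $\mu_{i+1}$ with respect to $\mu_i$ is $4^m\mathbb 1[\ell(ab)=\ell(v_{i+1})]$. This function is $2^{-m}$-uniform by Lemma 10(a).

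Let $s=\mathfrak s^\gamma_{\min}(\mathbb C)$, and let $\mathrm{cm}(E)\le s+1$. Applying Lemma 9 in each block and averaging gives
$$\mu_{i+1}(E)\ge\mu_i(E)-\eta,\qquad\text{where }\eta=\frac1K+(eK)^{s+1}2^{-m}.$$
Pairing consecutive terms in the two possible ways yields
$$-1-K\eta/2\le\sum_{i=0}^k(-1)^i\mu_i(E)\le K\eta/2.$$
For the average $\mu$ of the $\mu_i$, it follows that $\mathrm{corr}_{s+1}(\mu)\le1/K+\eta/2+2k4^{-m}$. By Lemma 8,
$$\gamma\le\frac9{2K}+\frac{15}2(eK)^{s+1}2^{-m}.$$
The first term is at most $\gamma/2$, and $eK\le28/\gamma$. Hence $2^m\le(28/\gamma)^{s+2}\le\gamma^{-6(s+2)}$. Taking the largest $m$ allowed by $n$, which is $\Omega(\gamma\log n)$, completes the proof. ■

## Appendix F. Proof of Theorem 6 (A Small Advantage)

**The types.** Let $\mathrm{Tr}:F\to\mathbb F_2$ be the field trace, and fix $\zeta\in F$ with $\mathrm{Tr}(\zeta)=1$. The coordinates of $\ell$ have the form $x\mapsto\mathrm{Tr}(\lambda_{ji}x)$, where $\lambda_{ji}\ne0$ because $\ell$ is surjective. For $z\in F^{2m}$, put
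$$\Lambda_j(z)=\lambda_{j1}z_{j1}+\lambda_{j2}z_{j2}.$$

Take $k=2m$ and $\kappa=5m+1$, with variables $u,v\in F^{2m}$ and $w_1,\dots,w_m,y\in F$. Define a type set $\mathcal P$ by
$$u_{ji}^2=u_{ji},\qquad y^2=y,\qquad\Lambda_j(v)=w_j^2+w_j+\zeta(u_{j1}u_{j2}+y).$$
The image of $w\mapsto w^2+w$ is the kernel of the trace. So, for Boolean $u$ and $y$, the triple $(u,v,y)$ extends to an element of $\mathcal P$ exactly when
$$\mathrm{Tr}(\Lambda_j(v))=u_{j1}u_{j2}+y\qquad\text{for all }j\in[m].\tag{5}$$
Call $y$ the *color* of the type and of its blocks.

**The labels.** For an edge with marks $(a,b)$ and value $z$, let $\beta=\ell(ab)$, and define $m$ *votes* in $\mathbb F_2$ by
$$\nu_j=\beta_{j1}\beta_{j2}+\mathrm{Tr}(\Lambda_j(z)).$$
The label is 1 exactly when more than $m/2$ votes equal 1. On a block we have $z=ab\,u+v$, so (5) gives
$$\nu_j=\beta_{j1}\beta_{j2}+u_{j1}\beta_{j1}+u_{j2}\beta_{j2}+u_{j1}u_{j2}+y=(\beta_{j1}+u_{j2})(\beta_{j2}+u_{j1})+y.\tag{6}$$

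Let $o$ be obtained from $u$ by swapping the two coordinates of each pair. By (6), the number of votes different from $y$ is $N(\ell(ab)+o)$. The label can differ from $y$ only when this number is at least $m/2$. By Lemmas 10(b) and 12, the associated class $\mathbb C$ has $\mathbb T(\mathbb C)\le321$. It has at most $|F|^{11\kappa}=2^{O(m^2)}$ points.

**The two distributions.** For $y\in\{0,1\}$, choose a random block of color $y$ as follows. Take $u$ uniform in $\{0,1\}^{2m}$ and $v$ uniform subject to (5). Extend these to a type in any fixed way, and take a uniform block of that type. Let $\mu_y$ be the distribution of a uniform edge of this block.

Fix the marks $(a,b)$. By (6), the votes are independent, and each differs from $y$ with probability $1/4$. Given $u$ as well, the votes are determined. Translation by $ab\,u$ maps the solutions of (5) bijectively onto the set of all values having those votes. So $z$ is uniform on that set. Given $z$ and the type, the edge is uniform among those with its marks and value, by Lemma 11(i).

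It follows that the conditional distribution of the edge, given its marks and votes, is the same under $\mu_0$ and $\mu_1$. For an edge with exactly $J$ votes different from $y$, the likelihood ratio is therefore
$$\frac{d\mu_{1-y}}{d\mu_y}=\frac{(3/4)^J(1/4)^{m-J}}{(1/4)^J(3/4)^{m-J}}=3^{2J-m}.$$

On a block of color $y$, this ratio equals $W(\ell(ab))$, where $W(\beta)=3^{2N(\beta+o)-m}$. The mean of $W$ is $(\frac14\cdot3+\frac34\cdot\frac13)^m=1$. By Lemma 10(a), the ratio is $2^{-m}$-uniform on every such block.

**The correlation bound.** Fix $\gamma\in(0,1/2]$. Let $s=\mathfrak s^\gamma_{\min}(\mathbb C)$ and $K=\lceil3/\gamma\rceil$, and let $\mathrm{cm}(E)\le s+1$. Applying Lemma 9 in each block of color $y$ and averaging gives
$$\mu_{1-y}(E)\ge\mu_y(E)-\eta,\qquad\text{where }\eta=\frac1K+(eK)^{s+1}2^{-m}.$$
This holds for both colors, so $|\mu_0(E)-\mu_1(E)|\le\eta$.

By (1), the label under $\mu_y$ differs from $y$ with probability at most $2^{-m/5}$. For $\mu=(\mu_0+\mu_1)/2$, we conclude that $\mathrm{corr}_{s+1}(\mu)\le\eta/2+2\cdot2^{-m/5}$. By Lemma 8,
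$$\gamma\le\frac3{2K}+\frac{15}2(eK)^{s+1}2^{-m/5}.$$
The first term is at most $\gamma/2$, and $eK\le10/\gamma$. Hence $2^{m/5}\le(15/\gamma)^{s+2}\le\gamma^{-5(s+2)}$, that is,
$$s+2\ge\frac m{25\log(1/\gamma)}.$$
The class does not depend on $\gamma$. Taking the largest $m$ allowed by $n$, which is $\Omega(\sqrt{\log n})$, completes the proof. ■
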